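\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
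\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\wh}{\widehat}
\newcommand{\cA}{\widehat{\mathcal{A}}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\deq}{\triangleq}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf A Short Proof of the Periodic Exponential Turnpike Property in
Mean-Field Stochastic Linear-Quadratic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Sun, Yuan and Zhang proved an exponential turnpike theorem for mean-field stochastic
linear-quadratic problems with bounded periodic coefficients, assuming the standard
definiteness condition on the cost, mean-square stabilizability, and exact detectability.
This paper gives a short, self-contained proof under the same hypotheses.
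Exact detectability is first turned into an integral inequality.
That inequality shows directly that the finite-horizon optimal feedbacks are exponentially
stabilizing, uniformly in the horizon and in the presence of a control error.
This one estimate then yields the periodic solution of the Riccati equations,
exponential convergence to it, the periodic limit pair, and the turnpike inequality.

\medskip
\noindent{\bf Key words.}
Turnpike property, mean-field control, linear-quadratic problem, periodic coefficients,
exact detectability, uniform stability, Riccati equation.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 49N20, 49N80, 93E20.

\section{Introduction}\label{sec:intro}

Fix a complete probability space $(\Omega,\sF,\mathbb P)$, a filtration
$\mathbb F=\{\sF_t\}_{t\ge0}$ with the usual properties, and a real-valued
$\mathbb F$-Brownian motion $W$. We study the mean-field stochastic differential equation (SDE)
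\begin{equation}\label{state}
\begin{aligned}
dX&=\big\{AX+\bar A\,\E[X]+Bu+\bar B\,\E[u]+b\big\}dt\\
&\quad+\big\{CX+\bar C\,\E[X]+Du+\bar D\,\E[u]+\sigma\big\}dW
\end{aligned}
\end{equation}
with $X(0)=x\in\R^n$, together with the cost
\begin{equation}\label{cost}
\begin{aligned}
J_T(x;u)\deq\E\int_0^T\Big\{&\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran
+2\lan q,X\ran+2\lan r,u\ran\\
&+\lan\bar Q\,\E[X],\E[X]\ran+2\lan\bar S\,\E[X],\E[u]\ran+\lan\bar R\,\E[u],\E[u]\ran\Big\}dt.
\end{aligned}
\end{equation}
The time variable is suppressed. The coefficients are deterministic matrix- or vector-valued
functions of $t\ge0$ that share a period $\tau>0$, and $Q,\bar Q,R,\bar R$ are symmetric.
Controls range over the space $\sU[0,T]$ of $\R^m$-valued progressively measurable processes
with $\E\int_0^T|u|^2dt<\infty$. This gives the following linear-quadratic (LQ) problem.

\medskip
{\bf Problem (MFLQ)$_T$.} Given $x\in\R^n$, minimize $J_T(x;u)$ over $u\in\sU[0,T]$.

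\medskip
A minimizer $\bar u_T$ and its state $\bar X_T$ form an {\it optimal pair}.
For fixed $T$ the problem was solved by Yong \cite{Yong2013} and Sun \cite{Sun2017}.
The {\it exponential turnpike property} concerns large $T$. It says that, away from the
two ends of $[0,T]$, the optimal pair is exponentially close to a pair that depends on
neither $T$ nor $x$.

\medskip
For the deterministic theory we refer to Porretta--Zuazua \cite{PZ2013} and to the survey of
Tr\'elat--Zuazua \cite{TZ2025}. Stochastic LQ problems with positive definite weights were
treated by Sun--Wang--Yong \cite{SWY2022}, and then by Sun--Yong with mean-field terms
\cite{SY2024a} and with periodic coefficients \cite{SY2024b}.
Sun--Yuan--Zhang \cite[Theorem 6.1]{SYZ2024} allowed both features and a degenerate state weight.
Under boundedness, definiteness, stabilizability and exact detectability assumptions
((A1)--(A3) below), they constructed a pair $(X^*,u^*)$, periodic in distribution, such that
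\begin{equation}\label{intro:tp}
\E\Big[|\bar X_T(t)-X^*(t)|^2+|\bar u_T(t)-u^*(t)|^2\Big]
\le K\Big[e^{-\lambda t}+e^{-\lambda(T-t)}\Big],\qquad t\in[0,T],
\end{equation}
with $K,\lambda>0$ independent of $T$. Later papers treat other models, among them
regime switching \cite{MRW2025}, common noise \cite{BJ2026} and indefinite costs \cite{HLWX2026}.

\medskip
The proof in \cite{SYZ2024}, the only one we know under these hypotheses, starts from the
limit. A stabilizing periodic solution of the Riccati equations is built by iterating Lyapunov
equations, with the help of a stability criterion for exactly detectable systems
(see \cite{DCPA2021}). The finite-horizon solutions are shown to converge monotonically, and a
nonlinear Gronwall argument for each of the two equations provides a rate.
The finite-horizon closed loop is then estimated as a perturbation of the periodic one.

\medskip
We prove the same theorem in the opposite order, starting with the stability of the
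finite-horizon closed loop. None of the tools just listed is then needed.
The argument has three parts.

\medskip
$\bullet$ Exact detectability implies that a trajectory of the homogeneous system is
bounded by its initial value and its cost (Proposition \ref{prop:two}).
The proof splits $\R^n$ into the unobservable subspace and its orthogonal complement.

\medskip
$\bullet$ It follows in a few lines that every bounded nonnegative Riccati solution, on any
time interval, gives an exponentially stabilizing feedback. The constants depend on the
solution only through its bound, and a control error is allowed (Proposition \ref{prop:key}).

\medskip
$\bullet$ With zero error, this estimate shows that Riccati solutions forget their terminal
values exponentially fast, which gives existence, uniqueness, periodicity and the rate of
convergence together. Applied to $\bar X_T-X^*$, it gives \eqref{intro:tp}.

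\medskip
Several of these ideas have precedents. Detectability inequalities are standard in
deterministic turnpike theory; see \cite{PZ2013}, \cite[Appendix A]{EKPZ2020} and, for periodic
systems, the proof of \cite[Lemma 4]{YZZ2026}. The last of these uses a stabilizing output
injection, which is not part of the definition of exact detectability. Our substitute
\eqref{block} resembles the uniform detectability of Anderson--Moore \cite{AM1981}.
That detectability and a bounded value function give stability is familiar in model predictive
control \cite{GMTT2005}, and the passage from an integral bound to exponential decay goes back
to Datko \cite{Datko1972}. Closest to Section \ref{sec:riccati} is Mei--Rachev--Wang
\cite[Proposition 3.1]{MRW2025}, where value functions are compared along the finite-horizon
optimal trajectory, as in our Lemma \ref{lem:forget}. There the weights are positive definite,
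and the decay of that trajectory is deduced from a previously constructed stabilizing solution
and from convergence to it. Here the decay comes straight from the hypotheses.
Apart from basic facts on ordinary differential equations, linear SDEs and the Wasserstein
distance, everything we use is proved below.

\medskip
Section \ref{sec:pre} fixes notation and recalls the finite-horizon solution.
Section \ref{sec:stab} proves the stability estimate.
Section \ref{sec:riccati} applies it to the Riccati equations, Section \ref{sec:periodic} to the
periodic pair, and Section \ref{sec:tp} to the turnpike inequality.

\section{Preliminaries}\label{sec:pre}

Put $\wh M\deq M+\bar M$ for $M=A,B,C,D,Q,S,R$. The first two hypotheses of \cite{SYZ2024}
are as follows.

\medskip
\noindent{\bf(A1)} All coefficients in \eqref{state}--\eqref{cost} are measurable, essentially
bounded and $\tau$-periodic.

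\medskip
\noindent{\bf(A2)} There is $\delta>0$ such that, almost everywhere,
$$
R\ge\delta I,\qquad \wh R\ge\delta I,\qquad Q-S^\top R^{-1}S\ge0,\qquad
\wh Q-\wh S^\top\wh R^{-1}\wh S\ge0.
$$

We use versions of the coefficients for which these bounds hold at every $t$, and we identify
feedback controls with their defining formulas. In order to prescribe initial distributions,
we suppose that $\sF_0$ carries a uniform random variable. This loses no generality:
passing to $\Omega\times[0,1]$ preserves solutions of SDEs and, by Lemma \ref{lem:finite},
the optimal pair. The letter $K$ denotes constants that may change from line to line and depend
only on the coefficients, never on $x$, $T$ or the time interval considered.

\medskip
For square-integrable random vectors write
$$
\ip{\xi}{\zeta}\deq\E\lan\xi,\zeta\ran,\qquad \|\xi\|^2\deq\E|\xi|^2,\qquad
\xi^\circ\deq\xi-\E\xi .
$$
A boldface letter denotes a pair of matrices $\bM=(M,\wh M)$, acting by
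$$
\bM\xi\deq M\xi^\circ+\wh M\,\E\xi .
$$
For instance, $\bA X=AX+\bar A\,\E[X]$. A single matrix $M$ acts as $(M,M)$.
Since $\xi^\circ$ and $\E\xi$ are orthogonal, products, transposes, inverses, square roots and
inequalities of pairs are all taken componentwise. Let $|\bM|$ be the larger of the two
spectral norms. If $\bM$ is symmetric, then
\begin{equation}\label{norm}
|\bM|=\sup\big\{|\ip{\bM\xi}{\xi}| : \xi\text{ is $\sF_0$-measurable},\ \|\xi\|=1\big\},
\end{equation}
as one sees by testing with constant vectors and with constant vectors times a fair random sign.

\medskip
A {\it homogeneous pair} $(H,v)$ on $[s,t]$ consists of a square-integrable progressively
measurable process $v$ and a solution of
\begin{equation}\label{hom}
dH=(\bA H+\bB v)\,dt+(\bC H+\bD v)\,dW
\end{equation}
with $\|H(s)\|<\infty$. The difference of two state-control pairs of \eqref{state} is a
homogeneous pair. The quadratic part of the expected running cost is
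\begin{equation}\label{ell}
\begin{aligned}
\ell(H,v)&\deq\ip{\bQ H}{H}+2\ip{\bS H}{v}+\ip{\bR v}{v}\\
&=\|(\bQ-\bS^\top\bR^{-1}\bS)^{1/2}H\|^2+\|\bR^{1/2}(v+\bR^{-1}\bS H)\|^2\ge0 .
\end{aligned}
\end{equation}

With a symmetric pair $\bP=(P,\Pi)$ we associate
$$
\bN=(N,\wh N)\deq\bR+\bD^\top P\,\bD,\qquad
\bTh=(\Theta,\wh\Theta)\deq-\bN^{-1}(\bB^\top\bP+\bD^\top P\,\bC+\bS).
$$
Note that $\bC$ and $\bD$ are multiplied by the single matrix $P$. The two Riccati equations of
mean-field LQ theory are the two components of
\begin{equation}\label{ric}
\dot\bP+\bP\bA+\bA^\top\bP+\bC^\top P\,\bC+\bQ-\bTh^\top\bN\bTh=0 .
\end{equation}
Solutions are understood to be locally absolutely continuous, with $\bN$ uniformly positive
definite. To handle the terms $b,\sigma,q,r$, we also set, for $y\in\R^n$,
\begin{gather*}
\cA\deq\wh A+\wh B\wh\Theta,\qquad
f\deq(\wh C+\wh D\wh\Theta)^\top P\sigma+\wh\Theta^\top r+\Pi b+q,\\
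\phi(\bP,y)\deq-\wh N^{-1}(\wh B^\top y+\wh D^\top P\sigma+r).
\end{gather*}
A subscript on $\bP$ is inherited by $\bN$, $\bTh$, $\cA$ and $f$.

\begin{remark}\label{rem:lip}
By (A1)--(A2), there is $\varepsilon>0$ such that $\bN\ge\frac\delta2I$ whenever
$P>-\varepsilon I$. On bounded subsets of this region, $\bN$, $\bTh$, $\cA$, $f$ and $\phi$ are
therefore bounded Lipschitz functions of $(\bP,y)$, uniformly in $t$.
\end{remark}

The next two lemmas are known \cite{Yong2013,Sun2017}. We include their short proofs.

\begin{lemma}\label{lem:square}
Assume {\rm(A1)--(A2)}. If $\bP$ solves \eqref{ric} on $[s,t]$ and $(H,v)$ is a homogeneous
pair on $[s,t]$, then
\begin{equation}\label{square}
\ip{\bP(t)H(t)}{H(t)}+\int_s^t\ell(H,v)
=\ip{\bP(s)H(s)}{H(s)}+\int_s^t\|\bN^{1/2}(v-\bTh H)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\ip{\bP H}{H}=\E\lan PH^\circ,H^\circ\ran+\lan\Pi\,\E H,\E H\ran$, and all the noise in
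\eqref{hom} goes into $H^\circ$. So It\^o's formula gives
$$
\frac{d}{dt}\ip{\bP H}{H}=\ip{\dot\bP H}{H}+2\ip{\bP H}{\bA H+\bB v}
+\ip{P(\bC H+\bD v)}{\bC H+\bD v}.
$$
After adding $\ell(H,v)$ and using \eqref{ric}, the right-hand side becomes
$\ip{\bN\bTh H}{\bTh H}-2\ip{\bN\bTh H}{v}+\ip{\bN v}{v}$.
\end{proof}

\begin{lemma}\label{lem:finite}
Assume {\rm(A1)--(A2)}. Equation \eqref{ric} has a unique solution $\bP_T\ge0$ on $[0,T]$
with $\bP_T(T)=0$. For square-integrable $\sF_t$-measurable $\xi$,
\begin{equation}\label{value}
\ip{\bP_T(t)\xi}{\xi}=\min\Big\{\int_t^T\ell(H,v) : (H,v)\text{ homogeneous},\ H(t)=\xi\Big\}.
\end{equation}
The unique optimal control of Problem {\rm(MFLQ)}$_T$ is
\begin{equation}\label{feedback}
\bar u_T=\bTh_T\bar X_T+\phi_T,\qquad \phi_T\deq\phi(\bP_T,\varphi_T),
\end{equation}
where
\begin{equation}\label{varphi}
\dot\varphi_T+\cA_T^\top\varphi_T+f_T=0,\qquad \varphi_T(T)=0 .
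\end{equation}
\end{lemma}

\begin{proof}
Solve \eqref{ric} backward from $T$ in the region of Remark \ref{rem:lip}. As long as the
solution exists, \eqref{square} gives \eqref{value}. The minimum lies between $0$ and the
cost of $v=0$. Hence $\bP_T$ stays nonnegative and bounded, and it extends to $[0,T]$.

Now let $(X,u)$ solve \eqref{state}, and put $w=u-\bTh_TX$. Differentiate
$\ip{\bP_TX}{X}+2\lan\varphi_T,\E X\ran$ as in Lemma \ref{lem:square} and add the expected
running cost. Up to terms independent of $u$, the result is
$$
\ip{\bN_Tw}{w}-2\lan\wh N_T\phi_T,\E w\ran+2\lan\dot\varphi_T+\cA_T^\top\varphi_T+f_T,\E X\ran .
$$
By \eqref{varphi}, $J_T(x;u)-\int_0^T\|\bN_T^{1/2}(w-\phi_T)\|^2$ does not depend on $u$.
This proves \eqref{feedback}.
\end{proof}

\section{Detectability and uniform stability}\label{sec:stab}

In the following definition and in Lemma \ref{lem:detect}, the letters $A,B,C,D,G$ stand for
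arbitrary bounded measurable $\tau$-periodic matrix functions, and $\Phi$ solves
$$
d\Phi=A\Phi\,dt+C\Phi\,dW,\qquad\Phi(0)=I .
$$

\begin{definition}
(i) $[A,C]$ is {\it mean-square exponentially stable} if $\E|\Phi(t)|^2$ tends to zero
exponentially fast as $t\to\infty$.

(ii) $[A,C;B,D]$ is {\it mean-square exponentially stabilizable} if $[A+BF,C+DF]$ is
mean-square exponentially stable for some bounded measurable $\tau$-periodic $F$,
called a {\it stabilizer}.

(iii) $[A,C\,|\,G]$ is {\it exactly detectable} if $\|\Phi(t)x\|\to0$ as $t\to\infty$ for each
$x\in\R^n$ such that $G(t)\Phi(t)x=0$ a.s.\ for a.e.\ $t\ge0$.
\end{definition}

The last hypothesis of \cite{SYZ2024} reads as follows.

\medskip
\noindent{\bf(A3)} Both $[A,C;B,D]$ and $[\wh A,0;\wh B,0]$ are mean-square exponentially
stabilizable, and both
\begin{gather*}
\big[A-BR^{-1}S,\ C-DR^{-1}S\ \big|\ (Q-S^\top R^{-1}S)^{1/2}\big],\\
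\big[\wh A-\wh B\wh R^{-1}\wh S,\ 0\ \big|\ (\wh Q-\wh S^\top\wh R^{-1}\wh S)^{1/2}\big]
\end{gather*}
are exactly detectable.

\medskip
We begin by making exact detectability quantitative.

\begin{lemma}\label{lem:detect}
Let $[A,C\,|\,G]$ be exactly detectable. Suppose that
$$
dX=(AX+\alpha)\,dt+(CX+\beta)\,dW\quad\text{on }[s,t],
$$
where $X(s)$ and the progressively measurable processes $\alpha,\beta$ are square-integrable.
Then
$$
\|X(t)\|^2+\int_s^t\|X\|^2\le K\Big[\|X(s)\|^2+\int_s^t\rho\Big],
\qquad\rho\deq\|GX\|^2+\|\alpha\|^2+\|\beta\|^2 .
$$
\end{lemma}

\begin{proof}
The kernels of the matrices $O_L\deq\E\int_0^L\Phi^\top G^\top G\Phi$ decrease as $L$ grows,
so they equal a fixed subspace $V\subseteq\R^n$ for all large $L$. By exact detectability,
$\|\Phi(L)x\|\to0$ as $L\to\infty$ for each $x\in V$. Since $V$ is finite-dimensional, we can
fix a positive multiple $L$ of $\tau$ such that $\ker O_L=V$ and $\|\Phi(L)x\|\le\frac14|x|$ on $V$.
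Write any $x\in\R^n$ as $x_1+x_2\in V\oplus V^\perp$. As $O_L$ is positive definite on $V^\perp$,
we have $|x_2|^2\le K\lan O_Lx,x\ran$, and so
\begin{equation}\label{block}
\|\Phi(L)x\|^2\le\frac18|x_1|^2+K|x_2|^2\le\frac18|x|^2+K\int_0^L\|G\Phi x\|^2 .
\end{equation}

Cut $[s,t]$ at the multiples of $L$, obtaining $s=t_0<t_1<\dots<t_j=t$.
Put $I_i=[t_i,t_{i+1}]$ and $a_i=\|X(t_i)\|^2$. The usual estimate for linear SDEs on an
interval of length at most $L$ gives
\begin{equation}\label{local}
\sup_{I_i}\|X\|^2\le K\Big[a_i+\int_{I_i}\rho\Big],\qquad 0\le i<j .
\end{equation}
For $1\le i\le j-2$, let $Z$ solve the equation with $\alpha=\beta=0$ and $Z(t_i)=X(t_i)$.
The same estimate gives $\sup_{I_i}\|X-Z\|^2\le K\int_{I_i}\rho$. By periodicity,
$Z(t_i+\cdot)=\Phi_i(\cdot)X(t_i)$, where $\Phi_i$ is a copy of $\Phi$ independent of
$\sF_{t_i}$. Conditioning on $\sF_{t_i}$ and using \eqref{block}, we find
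$$
a_{i+1}\le2\|Z(t_{i+1})\|^2+K\int_{I_i}\rho
\le\frac14a_i+K\int_{I_i}\big(\|GZ\|^2+\rho\big)
\le\frac14a_i+K\int_{I_i}\rho .
$$
Sum these inequalities and bound $a_1$ by \eqref{local}. This gives
$\sum_{i<j}a_i\le K[a_0+\int_s^t\rho]$. The lemma follows by summing \eqref{local} over $i$.
\end{proof}

Both halves of (A3) are used through this lemma, and only in the next proof.

\begin{proposition}\label{prop:two}
Assume {\rm(A1)--(A3)}. Every homogeneous pair on $[s,t]$ satisfies
\begin{equation}\label{coercive}
\|H(t)\|^2+\int_s^t\|H\|^2\le K\Big[\|H(s)\|^2+\int_s^t\ell(H,v)\Big].
\end{equation}
Moreover, there is $c_0>0$ such that $0\le\bP_T(t)\le c_0I$ whenever $0\le t\le T<\infty$.
\end{proposition}

\begin{proof}
Let $\bF$ and $\bG$ be bounded $\tau$-periodic pairs such that $[A+BF,C+DF\,|\,G]$ and
$[\wh A+\wh B\wh F,0\,|\,\wh G]$ are exactly detectable. With $z=v-\bF H$, equation
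\eqref{hom} splits into
\begin{align*}
d\,\E H&=\big\{(\wh A+\wh B\wh F)\E H+\wh B\,\E z\big\}dt,\\
dH^\circ&=\big\{(A+BF)H^\circ+Bz^\circ\big\}dt
+\big\{(C+DF)H^\circ+(\wh C+\wh D\wh F)\E H+\bD z\big\}dW .
\end{align*}
Apply Lemma \ref{lem:detect} to each line. The second application produces the term
$\int_s^t|\E H|^2$ on the right, and the first one bounds it. Therefore
\begin{equation}\label{FG}
\|H(t)\|^2+\int_s^t\|H\|^2\le K\Big[\|H(s)\|^2+\int_s^t\big(\|\bG H\|^2+\|v-\bF H\|^2\big)\Big].
\end{equation}
The choice $\bF=-\bR^{-1}\bS$, $\bG=(\bQ-\bS^\top\bR^{-1}\bS)^{1/2}$ gives \eqref{coercive},
in view of \eqref{ell}.

A stable system is exactly detectable with zero observation. So we may also take for $\bF$ the
two stabilizers in (A3), with $\bG=0$. For $v=\bF H$, \eqref{FG} then gives
$\int_t^T\ell(H,v)\le K\int_t^T\|H\|^2\le K\|H(t)\|^2$.
The bound on $\bP_T$ follows from \eqref{value} and \eqref{norm}.
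\end{proof}

The rest of the paper rests on the following estimate.

\begin{proposition}\label{prop:key}
Assume {\rm(A1)--(A3)}. For each $c>0$ there is $\kappa=\kappa(c)>0$ with the following
property. If $\bP$ solves \eqref{ric} on an interval $[s,t]$ and $0\le\bP\le cI$ there,
then every homogeneous pair on $[s,t]$ satisfies
\begin{equation}\label{key}
\|H(t)\|^2\le\kappa\,e^{-(t-s)/\kappa}\|H(s)\|^2
+\kappa\int_s^te^{-(t-\theta)/\kappa}\|v(\theta)-\bTh(\theta)H(\theta)\|^2d\theta .
\end{equation}
\end{proposition}

\begin{proof}
Put $h=\|H\|^2$ and $g=\|v-\bTh H\|^2$, and let $\theta\in[s,t]$. Since $\bP(t)\ge0$,
identity \eqref{square} gives $\int_\theta^t\ell(H,v)\le c\,h(\theta)+K(1+c)\int_\theta^tg$.
Inserting this in \eqref{coercive} on $[\theta,t]$, we get $\kappa=\kappa(c)$ such that
$$
U(\theta)\deq h(t)+\int_\theta^t(h-\kappa g)\le\kappa\,h(\theta).
$$
Hence $\dot U=-h+\kappa g\le-U/\kappa+\kappa g$ almost everywhere. Multiply by
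$e^{\theta/\kappa}$ and integrate over $[s,t]$. As $U(t)=h(t)$ and $U(s)\le\kappa h(s)$,
the result is \eqref{key}.
\end{proof}

From now on the rate is fixed:
$$
\lambda\deq1/\kappa(c_0).
$$

\section{Exponential convergence of the Riccati solutions}\label{sec:riccati}

We first show that a nonnegative solution of \eqref{ric} forgets its terminal value.

\begin{lemma}\label{lem:forget}
Assume {\rm(A1)--(A3)}. Let $\bP,\bP'$ solve \eqref{ric} on $[0,T]$, both with values between
$0$ and $cI$, and let $\kappa=\kappa(c)$. Then
$$
|\bP'(t)-\bP(t)|\le c\kappa\,e^{-(T-t)/\kappa},\qquad t\in[0,T].
$$
\end{lemma}

\begin{proof}
Let $(H,v)$ be the homogeneous pair on $[t,T]$ with $H(t)=\xi$ and $v=\bTh H$, where $\bTh$ is
the gain of $\bP$. Use \eqref{square} for $\bP'$, and then \eqref{square} and \eqref{key} for $\bP$:
$$
\ip{\bP'(t)\xi}{\xi}\le\int_t^T\ell(H,v)+c\|H(T)\|^2
\le\ip{\bP(t)\xi}{\xi}+c\kappa\,e^{-(T-t)/\kappa}\|\xi\|^2 .
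$$
Now exchange $\bP$ and $\bP'$, and apply \eqref{norm}.
\end{proof}

\begin{theorem}\label{thm:riccati}
Assume {\rm(A1)--(A3)}. Equation \eqref{ric} has exactly one bounded nonnegative solution
$\bP_\infty$ on $[0,\infty)$. It is $\tau$-periodic, $\bP_\infty\le c_0I$, and
\begin{equation}\label{rate}
|\bP_T(t)-\bP_\infty(t)|\le Ke^{-\lambda(T-t)},\qquad t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:two} and Lemma \ref{lem:forget},
$|\bP_{T'}(t)-\bP_T(t)|\le Ke^{-\lambda(T-t)}$ for $t\le T\le T'$.
So $\bP_T$ converges locally uniformly as $T\to\infty$. The limit lies between $0$ and $c_0I$,
satisfies \eqref{rate}, and solves the integral form of \eqref{ric} by Remark \ref{rem:lip}.
Letting $T\to\infty$ in Lemma \ref{lem:forget} shows that any two bounded nonnegative solutions
on $[0,\infty)$ agree. In particular, $\bP_\infty(\cdot+\tau)=\bP_\infty$.
\end{proof}

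\section{The periodic pair}\label{sec:periodic}

For $T\in(0,\infty]$, let $\Psi_T(t,s)$ be the transition matrix of $\dot y=\cA_Ty$.
If $(H,v)$ is the homogeneous pair with $v=\bTh_TH$ and $H(s)=y\in\R^n$, then
$\E H(t)=\Psi_T(t,s)y$. Thus \eqref{key} gives
\begin{equation}\label{Psi}
|\Psi_T(t,s)|\le Ke^{-\lambda(t-s)/2},\qquad 0\le s\le t\le T,\quad t<\infty .
\end{equation}

Let $d$ be the $L^2$-Wasserstein distance. We call a process {\it $\tau$-periodic} if its
distribution at time $t$ is a $\tau$-periodic function of $t$.

\begin{proposition}\label{prop:periodic}
Assume {\rm(A1)--(A3)}.

{\rm(i)} The equation
\begin{equation}\label{eta}
\dot\eta+\cA_\infty^\top\eta+f_\infty=0
\end{equation}
has exactly one bounded solution $\eta$ on $[0,\infty)$, and $\eta$ is $\tau$-periodic.

{\rm(ii)} Put $v^*\deq\phi(\bP_\infty,\eta)$. Under the feedback $u=\bTh_\infty X+v^*$,
equation \eqref{state} has a square-integrable $\tau$-periodic solution $X^*$, unique in
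distribution, and $\sup_{t\ge0}\|X^*(t)\|<\infty$.
\end{proposition}

\begin{proof}
(i) By \eqref{Psi}, $\eta(t)=\int_t^\infty\Psi_\infty(s,t)^\top f_\infty(s)\,ds$ is a bounded
solution. The difference $y$ of two bounded solutions satisfies
$y(t)=\Psi_\infty(s,t)^\top y(s)$ for all $s\ge t$, so it vanishes.
Uniqueness implies periodicity.

(ii) For the closed-loop equation, let $\mathcal L$ map the distribution of $X(0)$ to that of
$X(\tau)$. The coefficients are periodic, so $\mathcal L^k$ gives the distribution of $X(k\tau)$,
and a solution is $\tau$-periodic exactly when its initial distribution is fixed by $\mathcal L$.
The difference of two solutions gives a homogeneous pair with $v=\bTh_\infty H$.
Applying \eqref{key} and minimizing over couplings of the initial values, we get
$$
d(\mathcal L^k\nu_1,\mathcal L^k\nu_2)\le Ke^{-\lambda k\tau/2}d(\nu_1,\nu_2).
$$
So a power of $\mathcal L$ is a contraction on the complete metric space of distributions with
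finite second moment, and $\mathcal L$ has a unique fixed point.
Finally, $\|X^*(\cdot)\|$ is continuous and periodic, hence bounded.
\end{proof}

Define
\begin{equation}\label{ustar}
u^*\deq\bTh_\infty X^*+v^*=\Theta_\infty(X^*-\E X^*)+\wh\Theta_\infty\E X^*+v^* .
\end{equation}
These are the equations that define the turnpike limit in \cite[Sections 4--6]{SYZ2024}, where
$P_\infty,\Pi_\infty,\Theta_\infty,\wh\Theta_\infty$ carry no subscript and $X^*$ is written
$\mathcal X^*$. By the uniqueness statements above, $(X^*,u^*)$ is that limit.

\begin{remark}
In \cite{SYZ2024}, $v^*$ is also shown to solve a periodic control problem. The turnpike theorem
does not use this, but it is quickly recovered. Drop the subscript $\infty$.
For $v\in\sU[0,\tau]$, let $X$ solve \eqref{state} with $u=\bTh X+v$ and with $X(0)$, $X(\tau)$
equal in distribution. With $y=\E X$ and $\mu=\E v$, the cost in that problem is
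\begin{align*}
\int_0^\tau\Big\{&\ip{Rv^\circ}{v^\circ}+\lan\wh N\mu,\mu\ran+\lan Q_1y,y\ran
-2\lan\Pi y,\wh B\mu\ran\\
&+2\lan f-\Pi b,y\ran+2\lan\wh D^\top P\sigma+r,\mu\ran\Big\}dt,
\end{align*}
where $Q_1=(\wh C+\wh D\wh\Theta)^\top P(\wh C+\wh D\wh\Theta)+\wh Q
+\wh\Theta^\top\wh R\wh\Theta+\wh\Theta^\top\wh S+\wh S^\top\wh\Theta$.
We have $\dot y=\cA y+\wh B\mu+b$, and the second component of \eqref{ric} reads
$\dot\Pi+\Pi\cA+\cA^\top\Pi+Q_1=0$. Add to the integrand the derivative of
$\lan\Pi y+2\eta,y\ran$, whose integral is zero. Up to a constant, the cost becomes
$\int_0^\tau\{\ip{Rv^\circ}{v^\circ}+\lan\wh N(\mu-v^*),\mu-v^*\ran\}dt$.
Its only minimizer is $v=v^*$.
\end{remark}

\section{The turnpike property}\label{sec:tp}

We can now prove \cite[Theorem 6.1]{SYZ2024}, with the dependence on the initial state
made explicit.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}. There are $K,\lambda>0$ such that, for all $T>0$, $x\in\R^n$ and
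$t\in[0,T]$, the optimal pair of Problem {\rm(MFLQ)}$_T$ satisfies
$$
\E\Big[|\bar X_T(t)-X^*(t)|^2+|\bar u_T(t)-u^*(t)|^2\Big]
\le K\Big[(1+|x|^2)e^{-\lambda t}+e^{-\lambda(T-t)}\Big].
$$
\end{theorem}

The only preparation left is to compare the feedback laws \eqref{feedback} and \eqref{ustar}.

\begin{proposition}\label{prop:gains}
Assume {\rm(A1)--(A3)}. Then
$$
|\bTh_T(t)-\bTh_\infty(t)|+|\phi_T(t)-v^*(t)|\le Ke^{-\lambda(T-t)/2},\qquad t\in[0,T].
$$
\end{proposition}

\begin{proof}
By \eqref{varphi} and \eqref{eta}, the function $y=\eta-\varphi_T$ satisfies $y(T)=\eta(T)$ and
$$
\dot y+\cA_T^\top y+\gamma=0,\qquad\gamma\deq(\cA_\infty-\cA_T)^\top\eta+f_\infty-f_T .
$$
Remark \ref{rem:lip} and \eqref{rate} give $|\gamma(s)|\le Ke^{-\lambda(T-s)}$.
By variation of constants and \eqref{Psi},
$$
|y(t)|\le Ke^{-\lambda(T-t)/2}+K\int_t^Te^{-\lambda(s-t)/2}e^{-\lambda(T-s)}ds
\le Ke^{-\lambda(T-t)/2}.
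$$
Thus $(\bP_T,\varphi_T)$ is within $Ke^{-\lambda(T-t)/2}$ of the bounded function
$(\bP_\infty,\eta)$, and the claim follows from Remark \ref{rem:lip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The processes $H=\bar X_T-X^*$ and $v=\bar u_T-u^*$ form a homogeneous pair on $[0,T]$.
By \eqref{feedback} and \eqref{ustar},
$$
w\deq v-\bTh_TH=(\bTh_T-\bTh_\infty)X^*+\phi_T-v^* .
$$
Since $\|X^*(\cdot)\|$ is bounded, Proposition \ref{prop:gains} gives
$\|w(t)\|^2\le Ke^{-\lambda(T-t)}$. Now apply \eqref{key} with $\bP=\bP_T$ on $[0,t]$:
\begin{align*}
\|H(t)\|^2&\le Ke^{-\lambda t}\|x-X^*(0)\|^2+K\int_0^te^{-\lambda(t-s)}e^{-\lambda(T-s)}ds\\
&\le K\Big[(1+|x|^2)e^{-\lambda t}+e^{-\lambda(T-t)}\Big].
\end{align*}
The same bound holds for $v=\bTh_TH+w$, because $|\bTh_T|\le K$.
\end{proof}

The Wasserstein distance between two distributions is at most the $L^2$ distance between
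random variables that have them. This gives the distributional form of the theorem.

\begin{corollary}
Assume {\rm(A1)--(A3)}, and write $\mu_\xi$ for the distribution of $\xi$.
For all $T>0$, $x\in\R^n$ and $t\in[0,T]$,
$$
d\big(\mu_{\bar X_T(t)},\mu_{X^*(t)}\big)+d\big(\mu_{\bar u_T(t)},\mu_{u^*(t)}\big)
\le K\Big[(1+|x|)e^{-\lambda t/2}+e^{-\lambda(T-t)/2}\Big].
$$
\end{corollary}

\end{document}
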